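# Stochastic LQ Control via Semidefinite Programming: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Zhang and Zhou related three properties of an indefinite stochastic linear–quadratic (LQ) problem on an infinite horizon: existence of optimal controls, a generalized Riccati equation, and complementary duality of a semidefinite program (SDP). We give a short proof of their theorem under their standing assumptions, namely mean-square stabilizability and feasibility of the primal SDP. It rests on Itô's formula, one comparison of second moments, and one separating hyperplane. The same argument shows that complementary duality is necessary, as well as sufficient, for an optimal control to exist at every initial state.

**Key words:** stochastic LQ control, semidefinite programming, second moments, mean-square stability.

**AMS subject classification:** 93E20, 90C22, 93D15.

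## 1 Introduction

The subject of this note is the control problem

$$\text{(LQ)}\quad \min\ \ J(x_0,u):=\mathsf E\int_0^\infty\big[x(t)^TQx(t)+u(t)^TRu(t)\big]dt \tag{1}$$

$$\text{s.t.}\quad dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad x(0)=x_0\in\mathbb R^n. \tag{2}$$

The coefficients are constant, and the symmetric matrices $Q,R$ may be indefinite. The noise $W$ is a scalar Brownian motion with respect to a given filtration, and the control $u$ is an adapted measurable process in $\mathbb R^m$.

The classical theory of Kalman [10] and Wonham [15] treats positive definite $R$. Chen, Li and Zhou [6] showed that an indefinite $R$ can be meaningful when the control enters the noise. Ait Rami and Zhou [1] studied the infinite horizon through linear matrix inequalities, under a nonsingularity condition. Yao, Zhang and Zhou [16, 17] removed that condition. Their main result [16, Theorem 5.1] consists of four implications linking (LQ), a generalized Riccati equation and a primal–dual pair of SDPs.

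The hardest implication derives the Riccati equation from the existence of optimal controls. Its proof in [16] quotes the quadratic form of the value function, perturbs the costs, solves the perturbed problem by the main theorems of [1], and passes to a limit. The other implications use Lyapunov criteria from [1] and separate matrix computations.

There are two later routes to results of this kind. Ait Rami, Zhou and Moore [2] use the quadratic value function and dynamic programming. Sun and Yong [12], who also allow inhomogeneous terms, reduce to a stable system and take limits of Riccati differential equations. (The account of [2] is from memory, and our comparison with Yao, Zhang and Zhou is based on the report [16].)

The proof below needs no structure of the value function, no dynamic programming, no perturbation, and no existence theorem for any Riccati equation. These are replaced by Lemma 3.1, which extracts a stabilizing feedback from a moment matrix without increasing the moments. We use the lemma twice. Applied to dual feasible matrices, it shows that the SDP does not underestimate the optimal cost. Applied to the moments of $n$ optimal trajectories on one bounded interval, it produces an optimal feedback.

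The ingredients have precedents. Stabilization by the gain $Z_UZ_N^{-1}$ appears in [1] and in [16, Theorem 3.4], where $Z_N\succ0$ is assumed. Positivity of the second-moment semigroup is standard [8]. Second moments and conic duality are used for LQ problems and the Kalman–Yakubovich–Popov lemma in [4, 5, 9, 14, 18], and for discrete-time multiplicative noise in [7]. An SDP for stabilizability is given in [13]. Our separation step is the usual proof of conic duality, and extracting a stationary policy from time-integrated data is familiar from Markov decision processes [3]. Our contribution is the short proof obtained by combining these ideas.

Section 2 fixes notation and derives the basic identities. Stability is treated in §3 and optimality in §4. The theorem is stated and assembled in §5. An example follows in §6, and §7 concludes.

## 2 Preliminaries

### 2.1 Regularity Conditions

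We use the definitions of [16].

**Definition 2.1.** A control is *admissible* at $x_0$ if $\mathsf E\int_0^\infty|u|^2dt<\infty$ and $\mathsf E|x(t)|^2\to0$. A gain $K\in\mathbb R^{m\times n}$ is *stabilizing* if the feedback $u=Kx$ gives $\mathsf E|x(t)|^2\to0$ for every $x_0$. Problem (LQ) is *attainable* at $x_0$ if the infimum of $J(x_0,\cdot)$ over admissible controls is finite and achieved.

The two standing assumptions of [16] are in force throughout:

- **(H1)** A stabilizing gain exists.
- **(H2)** The program (P) below is feasible.

We read (1) as the limit of $\mathsf E\int_0^\tau$ as $\tau\to\infty$. Identity (6) will show that this limit exists in $(-\infty,+\infty]$ for every admissible control.

### 2.2 Semidefinite Programming

Write $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. We repeatedly use the fact that $X\succeq0$ and $\xi^TX\xi=0$ imply $X\xi=0$. Put

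$$z=\begin{bmatrix}u\\x\end{bmatrix},\qquad G=\begin{bmatrix}R&0\\0&Q\end{bmatrix},\qquad \widehat K=\begin{bmatrix}K\\I\end{bmatrix},\qquad Z=\begin{bmatrix}Z_B&Z_U\\Z_U^T&Z_N\end{bmatrix},$$

where $Z$ is a symmetric matrix partitioned like $G$. Define the linear map

$$\Gamma(Z)=(BZ_U+AZ_N)+(BZ_U+AZ_N)^T+[D\ \ C]\,Z\,[D\ \ C]^T. \tag{3}$$

With $\Gamma^*$ its adjoint, set

$$\mathcal L(P):=G+\Gamma^*(P)=\begin{bmatrix}R+D^TPD&B^TP+D^TPC\\PB+C^TPD&Q+A^TP+PA+C^TPC\end{bmatrix}=:\begin{bmatrix}R_P&H_P\\H_P^T&Q_P\end{bmatrix}.$$

The two programs of [16], in symmetric unknowns $P$ and $Z$, are

$$\begin{aligned}&\text{(P)}\quad\max\ \operatorname{tr}P&&\text{s.t. }\ \mathcal L(P)\succeq0;\\&\text{(D)}\quad\min\ \langle G,Z\rangle&&\text{s.t. }\ \Gamma(Z)=-I,\ \ Z\succeq0.\end{aligned}$$

Feasible $P$ and $Z$ are *complementary* if $\mathcal L(P)Z=0$. The generalized Riccati operator and its gain are

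$$F(P)=Q_P-H_P^TR_P^+H_P,\qquad K_P=-R_P^+H_P,$$

where $R_P^+$ is the Moore–Penrose inverse.

If $u$ is square integrable on $[0,\tau]$, then Itô's formula gives

$$\mathsf E[x(\tau)x(\tau)^T]=x_0x_0^T+\Gamma\Big(\mathsf E\int_0^\tau zz^Tdt\Big). \tag{4}$$

The stochastic integral has mean zero by the standard bound $\mathsf E\sup_{t\le\tau}|x(t)|^2<\infty$. For admissible $u$, pairing (4) with any symmetric $P$ yields

$$\lim_{\tau\to\infty}\mathsf E\int_0^\tau z^T\Gamma^*(P)z\,dt=-x_0^TPx_0. \tag{5}$$

Since $G=\mathcal L(P)-\Gamma^*(P)$, we obtain, for primal feasible $P$, admissible $u$ and dual feasible $Z$,

$$J(x_0,u)=x_0^TPx_0+\mathsf E\int_0^\infty z^T\mathcal L(P)z\,dt, \tag{6}$$

$$\langle G,Z\rangle=\operatorname{tr}P+\langle\mathcal L(P),Z\rangle. \tag{7}$$

In both identities the last term is nonnegative.

## 3 Stability

For a gain $K$, let $\Lambda(X)=\Gamma(\widehat KX\widehat K^T)$. Under $u=Kx$, equation (4) is a linear differential equation for the second moment, with solution

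$$\mathsf E[x(t)x(t)^T]=e^{t\Lambda}(x_0x_0^T).$$

Every positive semidefinite matrix is a sum of matrices $x_0x_0^T$, so $e^{t\Lambda}$ preserves the order $\preceq$ for $t\ge0$. As $x_0x_0^T\preceq|x_0|^2I$, the gain is stabilizing exactly when $e^{t\Lambda}(I)\to0$. A solution of a linear differential equation with constant coefficients tends to zero if and only if it is integrable on $[0,\infty)$. Thus $K$ is stabilizing exactly when $e^{t\Lambda}(I)$ is integrable.

A stabilizing feedback is therefore admissible at every $x_0$, and we may define

$$Z^K:=\widehat K\Big(\int_0^\infty e^{t\Lambda}(I)\,dt\Big)\widehat K^T.$$

This matrix is dual feasible, since $\Gamma(Z^K)=\int_0^\infty\frac{d}{dt}e^{t\Lambda}(I)\,dt=-I$. Because $I=\sum_ie_ie_i^T$, its objective value is

$$\langle G,Z^K\rangle=\sum_{i=1}^nJ(e_i,Kx). \tag{8}$$

**Lemma 3.1.** *Let $Z\succeq0$ and $\Gamma(Z)\preceq-I$. Then $Z_N\succ0$, the gain $K=Z_UZ_N^{-1}$ is stabilizing, and $Z^K\preceq Z$.*

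**Proof.** Suppose $Z_N\xi=0$. Then $Z\succeq0$ forces $Z_U\xi=0$, so (3) gives $0\le\xi^T\Gamma(Z)\xi\le-|\xi|^2$. Hence $Z_N\succ0$. Now write

$$Z=\widehat KZ_N\widehat K^T+\begin{bmatrix}S&0\\0&0\end{bmatrix},\qquad S=[I\ \ {-K}]\,Z\,[I\ \ {-K}]^T\succeq0.$$

Applying $\Gamma$ gives $\Lambda(Z_N)=\Gamma(Z)-DSD^T\preceq-I$. Therefore, for every $\tau\ge0$,

$$\int_0^\tau e^{t\Lambda}(I)\,dt\ \preceq\ -\int_0^\tau e^{t\Lambda}\big(\Lambda(Z_N)\big)\,dt\ =\ Z_N-e^{\tau\Lambda}(Z_N)\ \preceq\ Z_N.$$

So $K$ is stabilizing, and $Z^K\preceq\widehat KZ_N\widehat K^T\preceq Z$. $\square$

## 4 Optimality

Call $(P,K)$ a *certificate* if $P$ is primal feasible, $K$ is stabilizing, and $\mathcal L(P)\widehat K=0$. There are two algebraic ways to obtain one.

**Lemma 4.1.** *Let $P$ be primal feasible.*

*(i) We have*

$$\mathcal L(P)\widehat K_P=\begin{bmatrix}0\\F(P)\end{bmatrix}. \tag{9}$$

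*In particular, if $F(P)=0$ and $K_P$ is stabilizing, then $(P,K_P)$ is a certificate.*

*(ii) If $Z\succeq0$, $\Gamma(Z)\preceq-I$ and $\mathcal L(P)Z=0$, then $(P,Z_UZ_N^{-1})$ is a certificate.*

**Proof.** (i) Since $\mathcal L(P)\succeq0$, we have $\ker R_P\subseteq\ker H_P^T$, that is, $R_PR_P^+H_P=H_P$. This is the first block row of (9). The second is the definition of $F$.

(ii) By Lemma 3.1, $Z_N$ is invertible and $K=Z_UZ_N^{-1}$ is stabilizing. The last block column of $\mathcal L(P)Z=0$ reads $\mathcal L(P)\widehat KZ_N=0$. $\square$

**Theorem 4.2.** *Let $(P,K)$ be a certificate. Then:*

*(i) $u=Kx$ is optimal at every $x_0$, with cost $x_0^TPx_0$;*

*(ii) $P$ and $Z^K$ are complementary optimal solutions of (P) and (D), and $Z^K_N\succ0$;*

*(iii) $F(P)=0$.*

**Proof.** The nonnegative last term of (6) vanishes when $z=\widehat Kx$, which proves (i).

Likewise $\mathcal L(P)Z^K=0$. By (7), every dual value is at least every primal value, with equality for this pair. So both are optimal, and $Z_N^K\succ0$ by Lemma 3.1.

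Finally, (9) gives $F(P)=\widehat K^T\mathcal L(P)\widehat K_P=0$. $\square$

It remains to build a certificate from optimal open-loop controls.

**Theorem 4.3.** *Under (H1) and (H2), if (LQ) is attainable at $e_1,\dots,e_n$, then a certificate exists.*

**Proof.** Let $z_i=(u_i,x_i)$ be an optimal pair at $e_i$, and put $v=\sum_iJ(e_i,u_i)$.

*Step 1: every dual feasible $Z$ satisfies $\langle G,Z\rangle\ge v$.* With $K$ from Lemma 3.1,

$$v\le\langle G,Z^K\rangle\le\langle G,Z\rangle.$$

The first inequality follows from (8) and the optimality of the $u_i$. The second follows from $Z^K\preceq Z$ and (7), applied with any primal feasible matrix. One exists by (H2).

*Step 2: some primal feasible $P$ satisfies $\operatorname{tr}P\ge v$.* By Step 1, the finite-dimensional convex set

$$\big\{(I+\Gamma(Z),\,s):\ Z\succeq0,\ \ s>\langle G,Z\rangle-v\big\}$$

does not contain the origin. By the separation theorem [11, §11], some nonzero linear functional $(X,s)\mapsto\langle P,X\rangle+\lambda s$, with $P$ symmetric, is nonnegative on it. Letting $s\to\infty$ gives $\lambda\ge0$. Letting $s$ decrease to its lower bound gives

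$$\operatorname{tr}P-\lambda v+\langle\lambda G+\Gamma^*(P),Z\rangle\ge0\qquad\text{for all }Z\succeq0.$$

Hence $\operatorname{tr}P\ge\lambda v$ and $\lambda G+\Gamma^*(P)\succeq0$.

If $\lambda=0$, then (5), applied to the feedback in (H1), gives $P\preceq0$. Together with $\operatorname{tr}P\ge0$ this forces $P=0$, a contradiction. So we may rescale to $\lambda=1$, and $P$ is as required.

*Step 3: the gain.* Summing (6) over the optimal pairs gives

$$\sum_i\mathsf E\int_0^\infty z_i^T\mathcal L(P)z_i\,dt=v-\operatorname{tr}P\le0.$$

Thus $\mathcal L(P)z_i=0$ for almost every $(t,\omega)$. By admissibility, there is a finite $\tau$ with $\sum_i\mathsf E[x_i(\tau)x_i(\tau)^T]\preceq\frac12I$. Set

$$Z=2\sum_i\mathsf E\int_0^\tau z_iz_i^T\,dt.$$

Then $Z\succeq0$ and $\mathcal L(P)Z=0$, while (4) gives $\Gamma(Z)\preceq-I$. Lemma 4.1(ii) now supplies a certificate. $\square$

## 5 Synthesis

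The three statements compared in [16] are these.

**(a)** (LQ) is attainable at every $x_0\in\mathbb R^n$.

**(b)** Some optimal solution $P^*$ of (P) satisfies **(i)** $F(P^*)=0$ and **(ii)** $K_{P^*}$ is stabilizing.

**(c)** There are complementary optimal solutions $P^*$ of (P) and $Z^*$ of (D) with $Z_N^*\succ0$.

**Theorem 5.1.** *Assume (H1) and (H2). Then:*

1. *(a) implies (b(i)).*
2. *(b) implies (a), and $u=K_{P^*}x$ is optimal.*
3. *(b) implies (c), with the same $P^*$.*
4. *(c) implies (a), the feedback $u=Z_U^*(Z_N^*)^{-1}x$ is optimal, and $F(P^*)=0$.*
5. *(a) implies (c).*

**Proof.** Each hypothesis provides a certificate. Under (a), use Theorem 4.3. Under (b), take $(P^*,K_{P^*})$, by Lemma 4.1(i). Under (c), take $(P^*,Z_U^*(Z_N^*)^{-1})$, by Lemma 4.1(ii). All the conclusions follow from Theorem 4.2. $\square$

Items 1–4 give all of [16, Theorem 5.1]. Under (b) we used only the feasibility of $P^*$, not its optimality, so the slightly sharper Theorems 3.3 and 4.2 of [16] are covered too. By Lemma 3.1, the requirement $Z_N^*\succ0$ in (c) holds automatically.

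Item 5 addresses the question at the end of [16], whether the SDP can miss an optimal control. Under (H1) and (H2), it cannot when optimal controls exist at all initial states. For the Brownian filtration and square-integrable states, this can also be deduced from Sun and Yong [12, Theorem 4.3], whose static stabilizing solutions correspond to our certificates. The equivalence of open-loop and feedback solvability in that setting is theirs.

## 6 An Example

The following example shows why Step 3 stops at a finite time, and why (b) is stronger than (a) and (c).

**Example 6.1.** Take $m=n=1$, $B=1$ and $A=C=D=Q=R=0$. Every admissible control is optimal and every negative gain is stabilizing, so (a) holds. Here

$$\mathcal L(p)=\begin{bmatrix}0&p\\p&0\end{bmatrix},$$

so $p=0$ is the only primal feasible point. Its Riccati gain is $0$, which does not stabilize. Thus (b) fails, while (c) holds by Theorem 5.1.

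The path $x(t)=(1+t)^{-1/2}$, with $u=\dot x$, is admissible and optimal at $x_0=1$. It is not square integrable, so it has no finite moment matrix on $[0,\infty)$. Step 3 nevertheless applies with $\tau=1$. It gives $Z_N=2\ln2$ and $Z_U=-\frac12$, and hence the stabilizing optimal gain $K=-1/(4\ln2)$.

## 7 Conclusions

Under stabilizability and primal feasibility, every implication in the theorem of Yao, Zhang and Zhou passes through the single equation $\mathcal L(P)\widehat K=0$. When optimal controls exist at all initial states, a separating hyperplane supplies $P$, and the second moments of $n$ optimal trajectories supply $K$. The state equation enters only through (4), and the Riccati equation follows at the end from one matrix product.
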